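\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IntSat}{\textsf{IntSat}\xspace}
\newcommand{\proc}{\textsf{Conflict\_\allowbreak analysis\_\allowbreak Backjump\_\allowbreak Learn}\xspace}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\sol}{\mathit{sol}}
\newcommand{\Btop}{B_{\mathit{top}}}

\title{\IntSat: A Short Proof of Termination,\\ Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The \IntSat method of Nieuwenhuis, Oliveras and
  Rodr\'{\i}guez-Carbonell carries conflict-driven learning over from
  SAT to Integer Linear Programming (ILP). Its main theorem states
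  that, with any valid conflict analysis, the core algorithm
  terminates and answers correctly on every bounded problem. The
  original proof combines six invariants with a lexicographic ordering
  of tuples of domain sizes. Here the same theorem is proved with one
  invariant and no such ordering. In an infinite execution, the stacks
  that have no more decisions than any later stack would be
  conflict-free and would extend one another, so that some variable
  would be driven past its input bounds.
\end{abstract}

\noindent\textbf{AMS classification:} 90C10

\section{Introduction}
\label{intro}

Most complete SAT solvers follow the \emph{Conflict-Driven
Clause-Learning (CDCL)} scheme \cite{GRASP}. They grow a stack of
literals by \emph{decisions} and \emph{propagations}. When a clause
becomes false they \emph{backjump}: a decision and everything above it
are discarded, and an implied literal is pushed instead.

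The \IntSat method \cite{N14,NOR} applies this scheme to Integer
Linear Programming (ILP), with bounds on variables in place of
literals. Its central result \cite[Theorem 3.10]{NOR} is that the core
algorithm is a decision procedure for bounded problems. A proof has to
deal with two issues:
\begin{itemize}
\item a backjump may throw away most of the stack and learn nothing,
  so progress is not evident. In \cite{NOR} it is measured by a tuple
  with an aggregated domain size for each decision level. The length
  of the tuple is bounded, and each rule is shown to decrease the
  tuple lexicographically.
\item the answer `infeasible' must be justified, although the search
  is full of guesses. In \cite{NOR} this rests on a lemma with six
  invariants, one of which traces every bound back to the decisions
  below it.
\end{itemize}

We give a shorter proof of the same statement. For the first issue, we
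look only at the moments after which the number of decisions never
drops below its current value. Seen at those moments, the algorithm
never backjumps and never meets a conflict. For the second issue, we
follow one solution and only the part of the stack below the first
decision. The proof takes less than a page and uses no result of
\cite{NOR} or of any other work.

The remaining sections are arranged as follows.
Section~\ref{preliminaries} fixes the terminology.
Section~\ref{intsat} recalls the core algorithm and states the theorem
(Section~\ref{core}), and then covers the two conflict analyses of
\cite{NOR} (Section~\ref{concrete}) and some extensions
(Section~\ref{extensions}). Section~\ref{conc} discusses related work
and concludes. The proof of the main theorem is
Appendix~\ref{app:main}.

\section{Preliminaries}
\label{preliminaries}

The notions in this section are those of \cite{NOR}.

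\subsection{Integer Linear Programming}

Fix integer variables $x_1,\ldots,x_n$. A \emph{constraint} is an
inequality $a_1x_1+\cdots+a_nx_n\le a_0$ with all $a_i\in\mathbb{Z}$.
A \emph{solution} to a set of constraints $S$ is a point of
$\mathbb{Z}^n$ that satisfies all of them, and $S$ is
\emph{infeasible} if it has none. We write $S\models C$ if every
solution to $S$ satisfies $C$. A \emph{cut} between two constraints is
a linear combination of them with natural coefficients, and is
therefore implied by them.

Constraints on a single variable are \emph{bounds}. They are written
as \emph{lower bounds} $a\le x$ or \emph{upper bounds} $x\le a$, with
$a\in\mathbb{Z}$. The bounds $a\le x$ and $x\le a-1$ are each other's
\emph{negation}, and $\no{B}$ denotes the negation of $B$.

\subsection{Bound Propagation}

Let $A$ be a finite set or sequence of bounds. A variable $x$ is
\emph{defined} in $A$ if $A$ contains both $a\le x$ and $x\le a$ for
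some $a$. Let $l$ and $u$ be the greatest lower bound and the least
upper bound of $x$ in $A$ (respectively $-\infty$ and $+\infty$ if
there is none). Then $a\le x$ is \emph{fresh} in $A$ if $l<a\le u$,
and $x\le a$ is \emph{fresh} in $A$ if $l\le a<u$. Thus a fresh bound
is neither redundant nor contradictory with those of $A$.

\begin{definition}[False constraint, conflict]
  A constraint $C$ is \emph{false}, or a \emph{conflict}, in $A$ when
  $\{C\}\cup A$ is infeasible.
\end{definition}

\begin{definition}[Bound propagation]
  Let $C$ be $a_1x_1+\cdots+a_nx_n\le a_0$ with $a_j\ne0$, and let $R$
  be a feasible set of bounds under which $\sum_{i\ne j}a_ix_i$ has a
  finite minimum $m$. Put $e=(a_0-m)/a_j$. Then $C$ and $R$
  \emph{propagate} the bound $x_j\le\lfloor e\rfloor$ if $a_j>0$, and
  the bound $\lceil e\rceil\le x_j$ if $a_j<0$.
\end{definition}

In any solution to $\{C\}\cup R$ we have $a_jx_j\le a_0-m$, and $x_j$
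is an integer. Hence the propagated bound $B$ satisfies
\begin{equation}
  \label{eq:prop}
  \{C\}\cup R\models B .
\end{equation}

\section{\IntSat}
\label{intsat}

\subsection{The Core \IntSat Algorithm}
\label{core}

The algorithm of \cite[Section 3.3]{NOR} keeps a set of constraints
$S$, initially the input $S_0$, and a stack of bounds $A$, initially
empty. Stacks are written from bottom to top, and some of their bounds
are marked as \emph{decisions}. We say that there is a conflict when
some constraint of $S$ is false in $A$.

\begin{enumerate}
\item \textsf{Propagate}: as long as there is no conflict and some
  $RC\in S$ and $RS\subseteq A$ propagate a bound $B$ fresh in $A$,
  push $B$, with \emph{reason constraint} $RC$ and \emph{reason set}
  $RS$.
\item If there is no conflict and every variable is defined, halt with
  `solution $A$'. If there is no conflict and some variable is not
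  defined, \textsf{Decide}: push any fresh bound as a decision and
  return to step 1.
\item If there is a conflict and no decision in $A$, halt with
  `infeasible'.
\item If there is a conflict and a decision in $A$, call \proc to
  obtain a stack $A'$ and a set of constraints $T$. Set $A:=A'$ and
  $S:=S\cup T$, and return to step 1.
\end{enumerate}

All choices are arbitrary. The procedure in step 4 is subject only to
the following requirements.

\begin{definition}
  \label{def:valid}
  \proc is \emph{valid} if in every call:
  \begin{enumerate}
  \item it returns in finite time;
  \item $S\models C$ for all $C\in T$;
  \item $A=N\,D\,M$ and $A'=N\,B$, where $N$ and $M$ are sequences of
    bounds, $D$ is a decision, and $B$ is a non-decision bound fresh
    in $N$;
  \item $B$ comes with a reason set $RS\subseteq N$ such that
    $S\cup RS\models B$;
  \item the reason constraint of $B$, if it has one, is implied by
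    $S$.
  \end{enumerate}
\end{definition}

Note that the input bounds belong to $S$, but need not be pushed
first. So their ranges do not limit the height of the stack, as the
following variant of an example in \cite[Section 6.1]{NOR} shows.

\begin{example}
  \label{ex:long}
  For an integer $K>0$, let $S_0$ consist of
  \[
    0\le x\le 1,\qquad 0\le y\le 1,\qquad -K\le x,\qquad
    x-y\le-1,\qquad y-x\le-1 .
  \]
  Step 1 may push $-K\le x$, then $-K+1\le y$, then $-K+2\le x$, and
  so on. The stack reaches height $K+3$ and never holds an upper
  bound. What stops the process is that a lower bound finally equals
  $2$, which makes $x\le1$ or $y\le1$ a conflict.
\end{example}

Every execution stops for this same reason, once it is observed at the
right moments. This gives the termination part of the main theorem:

\begin{theorem}[{\cite[Theorem 3.10]{NOR}}]
  \label{thm:main}
  Suppose that \proc is valid. Let $S_0$ be a finite set of
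  constraints containing bounds $lb_i\le x_i$ and $x_i\le ub_i$ for
  every variable $x_i$. Then every execution of the core \IntSat
  algorithm on $S_0$ terminates. It outputs a solution to $S_0$ if and
  only if there is one, and it outputs `infeasible' if and only if
  there is none.
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:main}.
\end{proof}

\subsection{Resolution-based and Hybrid \IntSat}
\label{concrete}

This subsection is not needed for Theorem~\ref{thm:main}. It is
included to show that the hypothesis of validity remains quick to
check without the lemma of invariants of \cite{NOR}. The
\emph{resolution-based} procedure is the following.\footnote{In
\cite{NOR} the exit test comes at the end of the loop, and the case in
which $CS$ has no bound at or above the topmost decision is not
discussed. The wording here makes the procedure defined in all cases.
An extra replacement before the first test, when one is possible, does
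not affect the proof.}

\begin{enumerate}
\item \textsf{Conflict analysis}: take $CC\in S$ and $CS\subseteq A$
  such that $CC$ is false in $CS$. While two or more bounds of $CS$
  lie at or above the topmost decision of $A$, replace the topmost
  bound of $CS$ with its reason set. If no bound of $CS$ lies there,
  add that decision to $CS$. Now exactly one does; call it $\Btop$.
\item \textsf{Backjump}: write $A=N\,D\,M$, where $D$ is the lowest
  decision above all of $CS\setminus\{\Btop\}$. Let
  $A'=N\,\no{\Btop}$, with reason set $CS\setminus\{\Btop\}$.
\item \textsf{Learn}: if a constraint equivalent to
  $\bigvee_{B\in CS}\no{B}$ on the solutions to $S$ is found, let $T$
  consist of it. Otherwise let $T=\emptyset$.
\end{enumerate}

The \emph{hybrid} procedure does two more things after each
replacement of a bound $B$. First, if $B$ has a reason constraint
whose cut with $CC$ can eliminate the variable of $B$, then $CC$
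becomes that cut. Second, it looks for a decomposition $A=N\,D\,M$,
with $D$ a decision, such that $CC$ and some $RS\subseteq N$ propagate
a bound $B'$ fresh in $N$. If there is one, it takes the shortest such
$N$ and returns $A'=N\,B'$ with reason set $RS$ (\emph{early
backjump}). After either kind of backjump, $CC$ is the reason
constraint of the new bound and $T=\{CC\}$.

\begin{theorem}[{cf.\ \cite[Theorems 3.13 and 3.16]{NOR}}]
  \label{thm:valid}
  Both procedures are valid as subprocedures of the core algorithm.
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:valid}.
\end{proof}

\subsection{Extensions of \IntSat}
\label{extensions}

The proof of Theorem~\ref{thm:main} never uses that step 1 is
exhaustive. So the theorem still holds if a decision may be taken
whenever there is no conflict, even before the input bounds have been
pushed. Step 4 may also delete learned constraints, since the proof
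only needs $S$ to keep containing $S_0$. Restarts are not part of the
core algorithm and are not covered.

\section{Related Work and Conclusions}
\label{conc}

The algorithms and both theorems above are due to Nieuwenhuis,
Oliveras and Rodr\'{\i}guez-Carbonell \cite{NOR}, building on
\cite{N14}. A different conflict-driven calculus for ILP was given by
Jovanovi\'c and de Moura \cite{JdM}, and was refined by Bromberger,
Sturm and Weidenbach \cite{BSW} so as to terminate on unbounded
problems too.

The closest proof is that of \cite[Appendix B]{NOR}. It extends the
lexicographic argument for SAT of \cite{NOT}, which is also the one
followed in the recent formalisation by Dijkstra and Ahrens \cite{DA}.
The invariant that we use is contained in \cite[Lemma B.1]{NOR}, as
part of its first property and the level-zero case of its last. The
simplification lies in noticing that this fragment is inductive by
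itself.

The shortest termination argument that we know for SAT forgets the
literals, records only which entries of the stack are decisions, and
compares the resulting words lexicographically; see Mari\'c and
Jani\v{c}i\'c \cite{MJ} and, for DPLL, Weidenbach \cite{W}. It relies
on a bound for the height of the stack, which in SAT is just the
number of variables. Example~\ref{ex:long} shows that this is not
immediate for \IntSat. It also shows that the domain sizes used in
\cite{NOR} can be infinite throughout the first round of propagation.
The natural way to complete either argument is to prove separately
that this round ends, to observe that all domains are finite from then
on, to bound the length of the words or tuples, and to verify the
lexicographic comparison. The first of these four tasks already calls
for the reasoning with which our termination proof closes. The other
three are replaced by choosing stacks with fewest decisions.

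That choice is a classical device. It is the `peak' argument for
extracting a monotone subsequence. In the theory of pushdown systems
it appears as the selection of the positions of an infinite run after
which the stack is never lower \cite{BEM,LMS}. We apply it to the
number of decisions. We know of no earlier use of it for \IntSat,
although for SAT so elementary an idea may well be folklore.

In conclusion, the correctness of \IntSat requires no measure on
stacks, no bound on their height and no invariant about the levels
above the first decision. Unlike a measure, our argument gives no
estimate of the number of steps, but Theorem~\ref{thm:main} does not
assert one.

\appendix

\section{Proof of Termination, Soundness and Completeness}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call each change of the stack a \emph{move}. A move replaces $A$ with
$N\,B$, where $N$ is a prefix of $A$ and $B$ is fresh in $N$. It is
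either
\begin{itemize}
\item an \emph{extension} (steps 1 and 2): $N=A$, and there is no
  conflict in $A$; or
\item a \emph{backjump} (step 4): $A=N\,D\,M$, where $D$ is a decision
  and $B$ is not.
\end{itemize}
Each move takes finite time, and the algorithm can always move until
it halts. Indeed, fresh bounds never empty a domain, so a variable $x$
that is not defined still has two values $a$ and $a+1$, and $x\le a$
can be decided.

\medskip\noindent
\emph{Termination.}
Suppose that an execution goes through infinitely many stacks
$A_0,A_1,\ldots$ Call $A_t$ \emph{low} if no later stack has fewer
decisions. This happens for infinitely many $t$, because every tail of
the execution contains a stack with the fewest decisions in that tail.

No bound of a low stack $A_t$ is popped after time $t$. For the first
move to pop one would be a backjump whose $D$ lies in $A_t$, and it
would leave fewer decisions than $A_t$ has. As every move ends with a
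push, $A_t$ is a proper prefix of all later stacks. In particular the
move from $A_t$ is an extension, so there is no conflict in $A_t$.

The low stacks are therefore longer and longer prefixes of one
infinite sequence of bounds. In this sequence the lower bounds of
$x_i$ are strictly increasing integers, by freshness. None exceeds
$ub_i$, or else the input constraint $x_i\le ub_i$ would be a conflict
in a low stack. So each of the $n$ variables has finitely many lower
bounds in the sequence and, symmetrically, finitely many upper bounds.
This is a contradiction.

\medskip\noindent
\emph{An output `solution $A$' is a solution.}
At that moment every variable is defined, so just one point satisfies
$A$. No constraint of $S\supseteq S_0$ is false in $A$, so this point
satisfies each of them.

\medskip\noindent
\emph{If $S_0$ has a solution $\sol$, the output is not `infeasible'.}
Call the longest decision-free prefix of a stack its \emph{root}. We
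claim that, at all times,
\[
  \sol \text{ satisfies } S \text{ and the root of } A .
\]
This holds initially. Consider a move from $A$ to $N\,B$. It adds to
$S$ only consequences of $S$, by condition 2 of
Definition~\ref{def:valid}. If $N\,B$ contains a decision, its root is
part of the root of $A$. If it does not, then $N$ is part of the root
of $A$, and $S\cup N\models B$ by \eqref{eq:prop} or by condition 4,
so $\sol$ satisfies $N\,B$. This proves the claim. Whenever $A$ has no
decisions, $\sol$ thus satisfies $S\cup A$ and there is no conflict.
So step 3 never applies.

\medskip
The algorithm therefore always halts with one of its two outputs. This
output is a solution if $S_0$ has one, and `infeasible' otherwise.
\end{proof}

\section{Proof of Validity of the Two Conflict Analyses}
\label{app:valid}

The argument is a condensed form of that in \cite[Appendix C]{NOR}.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
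We use induction on the calls. When a non-decision bound $B$ of $A$
was pushed, its reason set $RS$ lay below it, $S\cup RS\models B$
held, and $S$ implied its reason constraint, if any. This follows from
step 1 of the core algorithm and \eqref{eq:prop}, or from the validity
of an earlier call. These facts still hold, because $S$ has only grown
and the stack below $B$ has not changed.

Initially $S\cup CS$ is infeasible and $S\models CC$. While the loop
continues, the topmost bound of $CS$ lies above the topmost decision,
so it has a reason set. Replacing it lowers the top of $CS$, so the
loop ends. Replacements and the addition of a decision keep $S\cup CS$
infeasible, that is, $S\models\bigvee_{B\in CS}\no{B}$, and cuts keep
$S\models CC$. This gives conditions 1, 2 and 5.

For an early backjump, condition 3 holds by construction, and
condition 4 follows from \eqref{eq:prop} and $S\models CC$. For an
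ordinary backjump, $D$ exists because the topmost decision is a
candidate. The bound $\Btop$ lies above $N$, so it is fresh in $N$. By
the definition of freshness so is its negation, which gives
condition 3. Finally, $CS\setminus\{\Btop\}\subseteq N$ by the choice
of $D$, and the infeasibility of $S\cup CS$ means that
$S\cup(CS\setminus\{\Btop\})\models\no{\Btop}$. This is condition 4.
\end{proof}

\end{document}
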